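# Completeness for Standard Inferences in the Epistemic Interpretation of BAN Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, van der Meyden, and Pucella translated BAN logic into a logic of knowledge, time, and probability, and stated that the translation validates nine BAN rules. After correcting one definition, we extend these rules to a sound calculus and prove a converse for *standard* inferences. In such an inference, one principal draws a conclusion, free of encryption and jurisdiction, from its assumptions and from ciphertexts written by others. Keys travel only inside formulas, jurisdiction is not nested, and nested encryption is restricted. If the freshness window exceeds the encryption depth by at least two, a standard inference is valid exactly when it is derivable. This holds under an honesty condition weaker than the original one. With one more rule, it holds under the original hypotheses for a subclass of key-distribution inferences. Validity is decidable in both cases.

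## 1 Introduction

Since the work of Burrows, Abadi, and Needham [3], protocol designers have had a small set of rules for reasoning about belief, freshness, and trust. Saying what these rules mean has proved harder than using them. Halpern, van der Meyden, and Pucella [6] (HMP below) offered an attractive answer. They translated each BAN operator into a logic with the ordinary possible-worlds semantics of knowledge, interpreted over systems of agents that exchange strings. Their main theorem says that the translation is sound for nine BAN rules.

Soundness does not determine what a translation means, as HMP themselves point out. It leaves open whether the translation validates inferences that BAN logic rejects. It also says nothing when a derivation fails: the goal may be false in some system, or the rules may be too weak.

In this paper, we settle both questions for inferences of the form found in the classical analyses of Kerberos, Otway–Rees, and Needham–Schroeder. We give a calculus $\mathrm{BAN}^+$ and prove the following.

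- The calculus contains the nine rules and is sound. The proof needs less than HMP assume. In particular, honesty can be weakened to a condition that we call *sincerity* (Theorem 3).
- For sincere principals and a sufficiently long freshness window, the calculus is complete for the standard inferences defined in Section 3.3. With one more rule, it is complete under HMP's own hypotheses for key-distribution inferences (Theorem 4).
- Validity of these inferences is decidable, and is decidable in polynomial time if the conclusion has no nested belief (Corollary 7). For unrestricted inferences, the latter problem is coNP-hard (Proposition 8).

We do not prove completeness for the whole BAN language. Section 3.4 gives a valid nonstandard inference that the calculus misses.

The analysis also brings out three features of the translation. The jurisdiction rule remains valid when its jurisdiction premise is deleted. HMP's honesty condition makes the premises of the usual Needham–Schroeder analysis unsatisfiable, whereas sincerity does not. Finally, the message-meaning rule fails on a literal reading of HMP's definition of a nonforging agent, so we work with a corrected definition throughout.

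## 2 The Framework

The framework is that of [6], except where we say otherwise.

### 2.1 Syntax

The agents are an adversary $0$ and *principals* $1,\dots,p$, where $p\ge2$. A key is symmetric ($k^{-1}=k$), public, or private (the inverse of a public key). The *atoms* are agent names, keys, nonces, plaintexts, and formulas. Messages and formulas are given by

$$m ::= \text{atom}\mid (m,m')\mid \{m^a\}_k,$$

$$F ::= B_aF\mid a\ \mathbf{controls}\ F\mid a\ \mathbf{sees}\ m\mid a\ \mathbf{said}\ m\mid \mathbf{fresh}(m)\mid a\overset{k}{\leftrightarrow}b\mid\ \overset{k}{\mapsto}a .$$

Here $B_aF$ means that $a$ believes $F$, and we call it an *$a$-belief*. For a possibly empty sequence $\pi$ of agents, $B_\pi$ is the corresponding sequence of belief operators.

The last two forms are *key formulas*, denoted by $\kappa$. In $a\overset{k}{\leftrightarrow}b$, the key $k$ is symmetric; we put $\mathit{key}(\kappa)=k$ and call $a,b$ the *owners*. In $\overset{k}{\mapsto}a$, the key $k$ is public; we put $\mathit{key}(\kappa)=k^{-1}$, and $a$ is the only owner.

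The ciphertext $\{m^a\}_k$ has *author* $a$ and *body* $(m,a)$. The *components* of a message are the non-pairs reached from it by splitting pairs. Its *submessages* are the messages reached by splitting pairs and passing to bodies. A formula used as a message is an atom, so it has no proper submessages.

### 2.2 Semantics

Agents exchange strings. Atoms are strings, there is a fixed pairing function, and each run $r$ has its own encryption function $E_r(s,k)$. The string $[m]_r$ representing $m$ is defined by recursion, with $[\{m^a\}_k]_r=E_r(([m]_r,a),k)$. We write $x\sqsubseteq_r y$, and say that $y$ *contains* $x$, for the least preorder in which a pair contains both its entries and $E_r(s,k)$ contains $s$.

An agent's local state at time $t$ records its initial atoms and the strings it sent and received in each of the first $t$ rounds. A string is *sent at time $t$* if it is sent in round $t+1$. The *information set* of $a$ at $(r,t)$ consists of the runs in which $a$ has the same state at time $t$. The formula $K_a\varphi$ says that $\varphi$ holds at time $t$ throughout this set.

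The runs are partitioned into cells, each with a probability measure. The formula $K_a^0\varphi$ says that, in every cell, $\varphi$ holds on almost all of the information set. Some runs are designated as *good*, and $\bigcirc$ is the next-time operator.

Let $\mathit{gen}^+_a(r,t)$ be the least set that contains all names and formulas, the initial atoms of $a$, and the strings $a$ has received, and is closed under the following operations:

- pairing and projection;
- encryption, which yields $E_r(s,k)$ from $s$ and $k$;
- decryption, which yields $s$ from $E_r(s,k)$ and $k^{-1}$.

If $a$ is *nonforging*, define $\mathit{gen}_a(r,t)$ in the same way, but allow encryption only of strings $(s,a)$. Otherwise put $\mathit{gen}_a=\mathit{gen}_a^+$. Every system that we consider satisfies the following conditions.

- **A1.** Agent $a$ extracts $m$ at $(r,t)$ iff $[m]_r\in \mathit{gen}_a(r,t)$. At time $t$ it sends only strings in this set. It starts with all public keys.
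- **A2.** If $\mathit{gen}^+_a(r,t)$ contains both $s$ and $k$, or both $E_r(s,k)$ and $k^{-1}$, then $E_{r'}(s,k)=E_r(s,k)$ for every $r'$ in the information set of $a$ at $(r,t)$.
- **A3.** A string received by time $t$ was sent at an earlier time. Delivery is otherwise arbitrary.
- **A4.** Pairing and $E_r$ are injective. Their ranges are disjoint and contain no atom.
- **A5.** Formulas define measurable sets. An information set has positive measure in every cell that it meets.

A1 and A2 are HMP's Dolev–Yao assumptions, with one correction: the nonforging restriction governs extraction as well as sending. Section 3.4 shows why a correction is needed. A3–A5 spell out conventions about message passing, parsing, and conditional probability.

We identify a BAN formula with its translation. Fix a *freshness window* $l$. Say that $a$ *utters* $m$ at $(r,t)$ if it sends at time $t$ a string $y$ that it has not sent before, and $[m]_r\sqsubseteq_{r'}y$ for every $r'$ in its information set at $(r,t)$. HMP's translation gives the following truth conditions at $(r,\tau)$.

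| Formula | Truth condition |
|---|---|
| $B_aF$ | $\neg K_a^0\neg\mathit{good}\wedge K_a^0(\mathit{good}\Rightarrow F)$ |
| $a$ **controls** $F$ | $K_a^0(\mathit{good}\Rightarrow F)\Leftrightarrow F$ |
| $a$ **sees** $m$ | $K_a(a\text{ extracts }m)$ |
| $a$ **said** $m$ | $a$ utters $m$ at some time $t<\tau$ |
| **fresh**$(m)$ | no string sent at a time $t\le\tau-l$ contains $[m]_r$ |
| $\kappa$ | exactly the owners extract $\mathit{key}(\kappa)$ |

HMP call a nonforging agent $a$ *honest* if, whenever it utters a formula $F$, the formula $K^0_a\bigcirc^hF$ holds for all $0\le h\le l$. We call $a$ *sincere at $\tau$* if, whenever it utters $F$ at a time $t$ with $\tau-l<t<\tau$, the formula

$$K_a^0(\mathit{good}\Rightarrow\bigcirc^{\tau-t}F)$$

holds at time $t$. An honest agent is sincere at every time.

HMP make two further assumptions. Apart from public keys, an initial state contains only finitely many keys and nonces. Also, the system *maintains goodness*, meaning that $\mathit{good}\Rightarrow\neg K_a^0\neg\mathit{good}$ is valid.

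An *inference* of a principal $i$ consists of a finite set $\Gamma$ of premises and a conclusion $G$. Each has the form $B_iF$ or $i\ \mathbf{sees}\ m$, and at least one premise is a belief. We use two notions of validity.

- The inference is *s-valid* if $\bigwedge\Gamma\Rightarrow G$ holds at $(r,\tau)$ whenever the principals of the system are nonforging and sincere at $\tau$.
- It is *h-valid* if $\bigwedge\Gamma\Rightarrow G$ holds at all points of all systems that have honest principals and satisfy HMP's two further assumptions.

Every s-valid inference is h-valid.

## 3 Axiomatizing the Interpretation

### 3.1 Definition of the Calculus

Derivations use two auxiliary forms, which occur neither in inferences nor in messages. At time $\tau$, the formula $a\ \mathbf{says}\ m$ means that $a$ utters $m$ at some time $t$ with $\tau-l<t<\tau$. This operator is modelled on one of Abadi and Tuttle [2]. The formula $\mathbf{once}\ \kappa$ means that $\kappa$ holds at some time $t\le\tau$.

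The calculus $\mathrm{BAN}^+$ has reflexivity, weakening, cut, and the rules below. Only principals may be named. The letter $X$ stands for either **said** or **says**, and "$\vdash\bot$" means that every formula follows. In O1–O4, we have $c=\{m^a\}_k$ and $\mathit{key}(\kappa)=k$.

| | Rule | Condition |
|---|---|---|
| B1 | $B_aF\vdash F$ | |
| B2 | from $\Delta\vdash F$ infer $\Delta\vdash B_aF$ | $\Delta$ consists of $a$-beliefs |
| B3 | $a\ \mathbf{controls}\ F,\ F\vdash B_aF$ | |
| B4 | $F\vdash B_aF$ | $F$ is $a\ \mathbf{sees}\ m$, or is $a\ \mathbf{said}\ m$ where $m$ has no ciphertext submessage |
| K1 | $a\overset{k}{\leftrightarrow}b\vdash b\overset{k}{\leftrightarrow}a$ | |
| K2 | $\kappa\vdash\mathbf{once}\ \kappa$ | |
| K3 | $\mathbf{once}\ \kappa,\ \mathbf{once}\ \kappa'\vdash\bot$ | same key, and neither set of owners includes the other |
| S1 | $\vdash a\ \mathbf{sees}\ m$ | $m$ is a name or formula |
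| S2 | $a\ \mathbf{sees}\ (m,m')\dashv\vdash a\ \mathbf{sees}\ m,\ a\ \mathbf{sees}\ m'$ | |
| S3 | $a\ \mathbf{sees}\ \{m^b\}_k\vdash a\ \mathbf{sees}\ m$ | $k^{-1}$ is public |
| S4 | $\mathbf{once}\ \kappa,\ a\ \mathbf{sees}\ \{m^b\}_k\vdash a\ \mathbf{sees}\ m$ | $\mathit{key}(\kappa)=k^{-1}$, and $a$ is an owner |
| O1 | $\kappa,\ b\ \mathbf{sees}\ m'\vdash a\ \mathbf{said}\ c$ | $c$ is a submessage of $m'$, and $b\ne a$ |
| O2 | $\kappa,\ a\,X\,c\vdash a\,X\,(m,a)$ | |
| O3 | $\kappa,\ a\ \mathbf{said}\ c\vdash a\ \mathbf{sees}\ n$ | the nonce $n$ is a component of $m$ |
| O4 | $\kappa,\ a\ \mathbf{said}\ c\vdash\bot$ | $a$ is not an owner |
| U1 | $a\,X\,(m_1,m_2)\vdash a\,X\,m_j$ | $j=1,2$ |
| U2 | $\mathbf{fresh}(m)\vdash\mathbf{fresh}(m')$ | $m$ is a submessage of $m'$ |
| U3 | $a\ \mathbf{said}\ m,\ \mathbf{fresh}(m)\vdash a\ \mathbf{says}\ m$ | |
| U4 | $a\ \mathbf{says}\ F\vdash B_aF$ | |

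For honest principals, we also use the rule

$$\text{(H)}\qquad a\ \mathbf{said}\ B_\pi\kappa\ \vdash\ B_aB_\pi\,\mathbf{once}\ \kappa .$$

If $\Gamma$ is the premise set of an inference of $i$, then $\Gamma\vdash F$ implies $\Gamma\vdash B_iF$, by B1, B2, and B4. With this observation and B1, HMP's nine rules are derived as follows.

| | Premises | Conclusion | Derived by |
|---|---|---|---|
| R1 | $B_i(j\overset{k}{\leftrightarrow}i)$, $i\ \mathbf{sees}\ \{m^a\}_k$, with $a\ne i$ | $B_i(j\ \mathbf{said}\ m)$ | O1, then O4 or O2 and U1 |
| R2 | $B_i(j\ \mathbf{said}\ (m,m'))$ | $B_i(j\ \mathbf{said}\ m)$ | U1 |
| R3 | $B_i\mathbf{fresh}(F)$, $B_i(j\ \mathbf{said}\ F)$ | $B_iB_jF$ | U3, U4 |
| R4 | $B_i(j\ \mathbf{controls}\ F)$, $B_iB_jF$ | $B_iF$ | B1 |
| R5 | $i\ \mathbf{sees}\ (m,m')$ | $i\ \mathbf{sees}\ m$ | S2 |
| R6 | $B_i(j\overset{k}{\leftrightarrow}i)$, $i\ \mathbf{sees}\ \{m^a\}_k$, with $a\ne i$ | $i\ \mathbf{sees}\ m$ | K2, S4 |
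| R7 | $B_i(\overset{k}{\mapsto}i)$, $i\ \mathbf{sees}\ \{m^a\}_k$, with $a\ne i$ | $i\ \mathbf{sees}\ m$ | K2, S4 |
| R8 | $B_i\mathbf{fresh}(m)$ | $B_i\mathbf{fresh}((m,m'))$ | U2 |
| R9 | $B_i(i\overset{k}{\leftrightarrow}j)$ | $B_i(j\overset{k}{\leftrightarrow}i)$ | K1 |

### 3.2 Soundness

We begin with two facts about strings.

**Lemma 1.**

(a) *The set $\mathit{gen}_a(r,t)$ grows with $t$ and depends only on the local state of $a$.*

(b) *Let $A$ be the closure, under projection and decryption alone, of the names, the formulas, and the initial and received strings of $a$. Every member of $\mathit{gen}_a(r,t)$ is built from $A$ by pairing and the encryptions permitted to $a$.*

(c) *Suppose that $x\sqsubseteq_r y\in\mathit{gen}_a(r,t)$, and that no string received by $a$ by time $t$ contains $x$. Then $K_a(x\sqsubseteq y)$ holds at $(r,t)$. If $x=E_r(s,k)$, then $s,k\in\mathit{gen}_a(r,t)$, and $s$ has the form $(s',a)$ if $a$ is nonforging.*

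*Proof.* For (a), growth is clear. By A2, each step that generates a string in $r$ is also available in every indistinguishable run.

For (b), consider the set built from $A$. By A4, its keys lie in $A$. Projecting or decrypting one of its members gives either a member of $A$ or, by A4, a string from which that member was built. So the set is closed under all the operations.

For (c), use induction on the construction of $y$ in (b). A member of $A$ is an atom or is contained in a received string. So if $y\in A$, then $x=y$ is an atom. Otherwise $y$ arises by a pairing or a permitted encryption, which by A2 has the same result throughout the information set. By A4, either $x=y$, or $x$ is contained in a string that was paired or encrypted at this step. The first case is immediate, and the second follows by induction. ∎

**Lemma 2.** *Let $x=E_r(s,k)$.*

(a) *Suppose that $b$ is nonforging, $x$ is contained in a member of $\mathit{gen}_b(r,\tau)$, and $s$ does not have the form $(s',b)$. Then a string containing $x$ is sent before $\tau$.*

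(b) *Let $t_0$ be the first time at which a string containing $x$ is sent, say the string $y$ by agent $o$. Then $s,k\in\mathit{gen}_o(r,t_0)$, and $K_o(x\sqsubseteq y)$ holds at $(r,t_0)$. If $o$ is nonforging, then $s$ has the form $(s',o)$.*

*Proof.* In (a), Lemma 1(c) shows that $b$ received a string containing $x$, and A3 applies. In (b), A3 shows that $o$ has received no such string by time $t_0$, and Lemma 1(c) applies. ∎

**Theorem 3.** *Let $l$ be arbitrary.*

(a) *An inference that names only principals is s-valid if it is derivable in $\mathrm{BAN}^+$, and h-valid if it is derivable in $\mathrm{BAN}^++\mathrm H$.*

(b) *In every system satisfying A1–A5, rule R1 is sound if $i$ is nonforging, and R3 is sound at time $\tau$ if $j$ is sincere at $\tau$. The other seven rules need no further hypothesis.*

*Proof.* By A5, a cell meets only countably many information sets of a given agent at a given time. Hence $K_a^0\varphi\Rightarrow\varphi$ holds on almost all runs of each cell. Say that a statement holds *typically* if it holds on almost all good runs of each cell. Taking $\varphi=\neg\mathit{good}$ and $\varphi=(\mathit{good}\Rightarrow F)$, we see that typically, at any time,

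$$B_aF\Leftrightarrow K_a^0(\mathit{good}\Rightarrow F)\qquad\text{and}\qquad B_aF\Rightarrow F. \tag{1}$$

We show by induction that if $\Delta\vdash F$, then $\bigwedge\Delta\Rightarrow F$ holds typically at $\tau$.

*B1–B4.* Rules B1 and B3 follow from (1). In B2, if $\Delta$ holds at a point, then it holds throughout the information set of $a$. The induction hypothesis gives $K_a^0(\mathit{good}\Rightarrow F)$, and (1) applies. The formulas in B4 depend only on the local state of $a$. For **said**, this is because $[m]_r$ is independent of $r$ and $a$ recalls its earlier states.

*K1–K3 and S1–S4.* The set of agents that extract a key grows with time, which gives K3. By Lemma 1(a), an agent that has once extracted a key knows from then on that it extracts the key. This gives S4. The other rules are immediate.

*O1–O4.* The premises imply that a string containing $[c]_r$ was sent before $\tau$; for O1, use Lemma 2(a). Take $o$ and $t_0$ as in Lemma 2(b). Since $o$ still has $k$ at $\tau$, it is an owner, and hence a nonforging principal. Thus $o=a$, and $a$ utters $c$ at $t_0$. This proves O1 and O4. From $t_0$ on, $a$ can generate the body of $c$ and the key $k$, which gives O3. By A2, it also knows from $t_0$ on that $[c]_r$ contains $[(m,a)]_r$. So each of its utterances of $c$ is an utterance of $(m,a)$, which gives O2.

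*U1–U4.* The first three follow from the definitions. For U4, let $t$ be the time of the utterance. By sincerity, $F$ holds at $\tau$ on almost all good runs of the information set of $a$ at $t$. The information set at $\tau$ is a subset of this one, so (1) gives $B_aF$.

*H.* We claim that, for $t\le\tau$, typically $B_\pi\kappa$ at $t$ implies $B_\pi\mathbf{once}\ \kappa$ at $\tau$. This is clear for empty $\pi$. The induction step follows from (1) and the fact that information sets shrink, as for U4. If an honest $a$ utters $B_\pi\kappa$ at $t$, then typically $B_aB_\pi\kappa$ holds at $t$, and the claim applies.

Now suppose that the premises of a derivable inference of $i$ hold at $(r,\tau)$. They hold throughout the information set of $i$. One of them is a belief, so the good runs of this set have positive measure in some cell. The conclusion therefore holds on some run of the set. It depends only on the local state of $i$, so it holds at $(r,\tau)$. This proves (a).

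For (b), rule R5 is immediate. In the argument above, nonforging was used only for O1–O4, and sincerity only for the speaker in U4. So only R1 remains. Consider a run in which $j\overset{k}{\leftrightarrow}i$ holds and $i$ extracts $\{m^a\}_k$, with $a\ne i$. By Lemma 2, this ciphertext has a first sender $o\in\{i,j\}$, and $o\ne i$ because $i$ is nonforging. By A2, agent $o=j$ utters $m$. ∎

Part (b) is HMP's theorem with honesty weakened to sincerity and with their two further assumptions removed.

### 3.3 Completeness

We define three syntactic classes simultaneously, naming only principals. A *plain* message $x$ is built by pairing from names, nonces, and assumptions. The *simple* formulas $P$ and the *assumptions* $Q$ are given by

$$P::=\kappa\mid a\ \mathbf{sees}\ x\mid a\ \mathbf{said}\ x\mid\mathbf{fresh}(x)\mid B_aP,\qquad Q::=P\mid a\ \mathbf{controls}\ P\mid B_aQ .$$

A shared-key formula must have two distinct owners here. An inference of $i$ is *standard* if the following conditions hold.

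1. Each premise is $B_iQ$ or $i\ \mathbf{sees}\ m$. The message $m$ is built from plain messages by pairing and encryption, and all its authors are principals other than $i$.
2. The conclusion is simple.
3. Suppose that a ciphertext $c'$ is a component of the body of a ciphertext $c$; we then call $c'$ *inner*. Then the key of $c'$ is symmetric. Moreover, either $c$ and $c'$ have the same author, or no key formula in the inference makes the author of $c$ an owner of that key.

Condition 3 lets a principal wrap tickets of its own and forward ciphertexts that it is not supposed to be able to read. There is no bound on the depth of encryption or of belief.

A *key-distribution inference* is a standard inference in which every formula used as a message has the form $B_\pi\kappa$, where $\mathit{key}(\kappa)$ is not the key of an inner ciphertext.

Once authors are supplied and quantified assumptions are instantiated, the analyses in [3] of the Needham–Schroeder shared-key, Otway–Rees, Kerberos, and wide-mouthed-frog protocols give standard inferences. The last two give key-distribution inferences.

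**Theorem 4.** *Consider a standard inference with encryption nested to depth at most $d$, where $d\ge1$, and let $l\ge d+2$.*

(a) *The inference is s-valid iff it is derivable in $\mathrm{BAN}^+$.*

(b) *If it is a key-distribution inference, then it is h-valid iff it is derivable in $\mathrm{BAN}^++\mathrm H$.*

*In both cases, an invalid inference fails in a system with finitely many runs, all good and equally likely.*

By Theorem 3, it suffices to refute an underivable inference with premises $\Gamma$ and conclusion $G$. We treat both parts together, allowing H only in part (b). We first build a tree of theories, and then turn each node into a run.

**The tree.** Let $M$ be the set of submessages of all messages occurring in the inference, including those inside formulas used as messages. Let $\Sigma$ be the least set that is closed under subformulas and contains:

- $\Gamma$, $G$, and the formulas in $M$;
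- $a\ \mathbf{sees}\ m$, $a\ \mathbf{said}\ m$, $a\ \mathbf{says}\ m$, and $\mathbf{fresh}(m)$, for all principals $a$ and all $m\in M$;
- the conclusions of K1 and K2 for each of its key formulas;
- $B_\pi\mathbf{once}\ \kappa$ whenever $B_\pi\kappa\in M$.

Let $\Sigma^+$ consist of $\Sigma$ and the formulas $B_aF$ with $a$ a principal and $F\in\Sigma$. Write $\mathrm{Cl}(\Delta)$ for the set of formulas derivable from $\Delta$ using only formulas of $\Sigma^+$. The construction uses only the assumption that $G\notin\mathrm{Cl}(\Gamma)$.

For a closed set $T$, let $T/a$ be the closure of the $a$-beliefs in $T$. Then $T/a\subseteq T$, and the two sets contain the same $a$-beliefs. For $F\in\Sigma$, rules B1 and B2 show that $B_aF\in T$ iff $F\in T/a$. By B4, the two sets also contain the same formulas $a\ \mathbf{sees}\ x$ and $a\ \mathbf{said}\ x$ with $x$ plain.

The nodes of the tree are sequences of principals. The root $\epsilon$ has theory $T_\epsilon=\mathrm{Cl}(\Gamma)$. By B1 and B4, we have $T_\epsilon/i=T_\epsilon$. The root has a child $a$ for every principal $a\ne i$. Any other node $w$ has a child $wa$ iff $T_w/a\ne T_w$. In both cases, $T_{wa}=T_w/a$. Below the first level the theories strictly decrease, so the tree is finite.

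The *$a$-source* of a node $w$ is $v$ if $w=va$, and is $w$ itself otherwise. If $v$ is the $a$-source of $w$, then $T_w\subseteq T_v$. The nodes with $a$-source $v$ form an *$a$-cluster*, consisting of $v$ and, if it exists, $va$. The theories occurring in this cluster are $T_v$ and $T_v/a$. Hence, for $F\in\Sigma$,

$$B_aF\in T_w\quad\text{iff}\quad F\in T_u\text{ for every }u\text{ in the }a\text{-cluster of }w. \tag{2}$$

Since $G\notin T_\epsilon$, neither K3 nor O4 applies in any of the theories.

**Keys and ciphertexts.** A key $k$ is *protected* at $w$ if $T_w$ contains some $\kappa$ with $\mathit{key}(\kappa)=k$. It is *retired* at $w$ if it is not protected, but $T_w$ contains $\mathbf{once}\ \kappa$ for such a $\kappa$. A principal *holds* $k$ at $w$ if it is an owner in such a $\kappa$ with $\mathbf{once}\ \kappa\in T_w$.

The key $k$ of an inner ciphertext is not retired at the root. To see this, take a derivation from $\Gamma$ and delete **once** in front of every key formula whose key is $k$. Uses of K2 for $k$ become trivial, uses of K3 and S4 are restored by inserting K2, and H never concerns $k$. The other rules are preserved, and all formulas remain in $\Sigma^+$. So $\mathbf{once}\ \kappa\in T_\epsilon$ implies $\kappa\in T_\epsilon$ for these key formulas.

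Call a ciphertext $c\in M$ *authentic* if its key is protected at the root. Let $a$ be the author of an authentic $c$. By O1, O3, and O4, the theory $T_\epsilon$ contains $a\ \mathbf{said}\ c$, it contains $a\ \mathbf{sees}\ n$ for each nonce component $n$ of the body, and $a$ holds the key at the root.

A ciphertext component $c'$ of this body is *foreign to $a$* unless it is itself authentic with author $a$. The key of a ciphertext foreign to $a$ is symmetric, and $a$ does not hold it at the root. For if $a$ did, condition 3 would make $a$ the author of $c'$. The key is not retired, so it would be protected, and $c'$ would be authentic.

Put $L=d+l+1$ and $\tau=L+d+1$. Since $l\ge d+2$,

$$d\le\tau-l<L.$$

Call $c$ *early* if $\mathbf{fresh}(c)\notin T_\epsilon$ and its key is not retired at the root. Otherwise call it *late*. Let $h(c)\in\{1,\dots,d\}$ be the encryption depth of $c$. Put $t(c)=h(c)$ if $c$ is early, and $t(c)=L+h(c)$ if it is late. By U2, and because inner keys are not retired, a ciphertext inside an early one is early. So $t(c')<t(c)$ whenever $c'$ is a proper submessage of $c$.

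**The runs.** Take the strings to be the terms freely generated from the atoms by pairing and a formal encryption $E$. We identify each message with its string under $E$. Choose a new symmetric key $k^*$, and a new nonce $\nu_c$ for each ciphertext $c\in M$.

For each principal $a\ne i$, obtain $E_a$ from $E$ by exchanging the values $c$ and $E(\nu_c,k^*)$ for every $c$ foreign to $a$. There is one run $r_w$ for each node $w$. The run $r_\epsilon$ uses $E$, and $r_w$ uses $E_a$ if $w$ begins with $a$. All runs are good, and they form one cell with the uniform measure.

Every delivery takes place in the round of sending, and principals address all their messages to $0$. In $r_w$, a principal $a$ with source $v$ starts with the public keys, the keys it holds at $v$, the nonces $n$ with $a\ \mathbf{sees}\ n\in T_v$, and a new nonce identifying the pair $(a,v)$. Its events are as follows.

- **P1.** For each plain $x\in M$ with $a\ \mathbf{said}\ x\in T_v$, it receives the *wrapper* $E(x,k^*)$ from the adversary and sends it on. The two sending times are $L$ and $L+1$ if $a\ \mathbf{says}\ x\in T_v$, and $0$ and $1$ otherwise.
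- **P2.** If $v=\epsilon$, it sends each authentic $c$ of which it is the author at time $t(c)$. It receives each $c$ foreign to it in round $t(c)+1$. If also $a=i$, it receives in that round each ciphertext $c$ that is a component of a message $m$ with $i\ \mathbf{sees}\ m\in\Gamma$.
- **P3.** At time $L-1$, it sends each key that it holds at $v$.

The adversary starts with the public keys, $k^*$, the nonces $\nu_c$, the nonces in $M$, and a new nonce identifying $w$. It also has each key of a ciphertext or key formula of the inference that is neither protected nor retired at $w$. It acts as follows.

- It supplies the wrappers for P1.
- At time $0$, it sends each plain $x\in M$ with $\mathbf{fresh}(x)\notin T_w$.
- It receives those keys sent in P3 that are retired at $w$.
- If $w=\epsilon$, it receives the authentic ciphertexts, and sends every other ciphertext $c\in M$ at time $t(c)$.
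- If $w$ is a child $a$ of the root, it sends each string $c$ foreign to $a$ at time $t(c)$.

Nothing else is sent or delivered.

**The runs form a system of the required kind.** The history of a principal depends only on its source. Because of the identifying nonces, its information sets are exactly its clusters at every time. The adversary distinguishes all runs.

No key is contained in a sent string except in P3, so a principal never has any keys but its initial ones. The only indistinguishable runs that may use different encryption functions are $r_\epsilon$ and $r_a$, for principal $a$. The functions $E$ and $E_a$ differ only at symmetric keys that $a$ lacks. Thus A2 holds.

For A1, the author of an authentic $c$ has its key and the atomic components of its body. By induction on depth, it can build or has received each ciphertext component by time $t(c)$. The same argument applies to the ciphertexts that the adversary sends at the root. If the key of one of these is retired, then the ciphertext is late, and the key has arrived by time $L$. In $r_a$, the adversary builds a foreign string $c$ as $E_a(\nu_c,k^*)$. The other sent strings can plainly be generated by their senders.

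Conditions A3–A5 and HMP's two further assumptions are immediate.

**Lemma 5.** *Let $v$ be the $a$-source of $w$, and let $x\in M$ be plain. Then $a$ utters $x$ in $r_w$ iff $a\ \mathbf{said}\ x\in T_v$. Every such utterance occurs at a time at most $d$ or at a time in $[L,\tau)$. In the second case, $a\ \mathbf{says}\ x\in T_v$.*

*Proof.* If $a\ \mathbf{said}\ x\in T_v$, then $a$ sends $E(x,k^*)$, which contains $x$ in every run.

Conversely, suppose that $a$ utters $x$ by sending $y$. Then $y$ is not a key, which gives the claim about times. If $y$ is a wrapper $E(x',k^*)$, then $x$ is a submessage of $x'$, and P1 and U1 give both remaining claims.

Otherwise $v=\epsilon$, and $y$ is an authentic ciphertext with author $a$. Agent $a$ considers $r_a$ possible. In that run, a string $c$ foreign to $a$ contains only itself and $\nu_c$. So $x$ is reached from $y$ by splitting pairs and opening authentic ciphertexts with author $a$. Rules O2 and U1 therefore lead from $a\ \mathbf{said}\ y$ to $a\ \mathbf{said}\ x$. If $y$ is late, then $\mathbf{fresh}(y)\in T_\epsilon$, because its key is protected. Then U3 and the same steps give $a\ \mathbf{says}\ x$. ∎

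**Lemma 6.** *Let $w$ be a node.*

(a) *If $\mathbf{once}\ \kappa\in T_w$, then $\kappa$ holds in $r_w$ at all times up to $L-1$. If $\kappa\in T_w$, then it holds at all times.*

(b) *A simple formula in $\Sigma$ holds at $(r_w,\tau)$ iff it belongs to $T_w$.*

(c) *Every assumption in $\Sigma\cap T_w$ holds at $(r_w,\tau)$.*

*Proof.* For (a), two key formulas of $\Sigma$ with the same key have equally many owners. By K3, all **once**-formulas for that key in $T_\epsilon$ therefore have the same owners. The theory of each source of $w$ lies between $T_w$ and $T_\epsilon$, so the principals that have the key are exactly these owners. The adversary lacks the key initially. It receives the key, by time $L$, only if the key is retired at $w$.

For (b), use induction on the formula.

*Key formulas.* One direction is (a). Suppose that $\kappa\notin T_w$. If its key is not protected, the adversary has it at $\tau$. If the key is protected, then by K1 it is protected by a formula with different owners, and that formula holds by (a). Either way, $\kappa$ fails.

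*Formulas $a\ \mathbf{said}\ x$.* Apply Lemma 5. The formula belongs to $T_w$ iff it belongs to the theory of the $a$-source $v$.

*Formulas $a\ \mathbf{sees}\ x$.* Again we may work with $T_v$. Unless $a=i$ and $v=\epsilon$, the principal can decrypt nothing that it receives. In the remaining case, S1–S4 show that each $m\in M$ obtained from the received strings by projection and decryption satisfies $i\ \mathbf{sees}\ m\in T_\epsilon$. By Lemma 1(b), in either case $a$ extracts a nonce $n\in M$ iff $a\ \mathbf{sees}\ n\in T_v$. Rules S1 and S2 extend this to all plain $x\in M$. The argument applies throughout the cluster, so it also decides whether $a$ sees $x$.

*Formulas $\mathbf{fresh}(x)$.* If the formula is not in $T_w$, the adversary sends $x$ at time $0$, so the formula fails. Conversely, suppose that a string sent by time $\tau-l$ contains $x$. There are three cases.

- The string is a plain $x'$ sent by the adversary. Then $\mathbf{fresh}(x')\notin T_w$.
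- It is a wrapper of $x'$ sent at time $0$ or $1$. By U3, $\mathbf{fresh}(x')$ is not in the theory of the relevant source, and hence not in $T_w$.
- It is an early ciphertext $x'$. Then $\mathbf{fresh}(x')\notin T_\epsilon$.

In each case $x$ is a submessage of $x'$, since passing from $E$ to $E_a$ exposes no new plain member of $M$ in these strings. By U2, $\mathbf{fresh}(x)\notin T_w$.

*Beliefs.* All runs are good and have positive probability, so $B_aF$ holds iff $F$ holds throughout the $a$-cluster. Apply (2).

For (c), beliefs are handled by (2) again. Suppose that $a\ \mathbf{controls}\ P\in T_w$. In our system, $K_a^0(\mathit{good}\Rightarrow P)$ implies $P$. Conversely, if $P$ holds, then $P\in T_w$ by (b), so $B_aP\in T_w$ by B3. By (2) and (b), $P$ holds throughout the cluster. ∎

*Proof of Theorem 4.* By Lemma 6, the belief premises hold at $(r_\epsilon,\tau)$, and $G$ fails there. Consider a premise $i\ \mathbf{sees}\ m$. Principal $i$ has received the ciphertext components of $m$, and by S2 it has the nonce components. Its cluster is $\{\epsilon\}$, so the premise holds. It remains to check sincerity and honesty.

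Suppose that a principal $a$ with source $v$ utters a formula $F$ at $(r_w,t)$. Then $F\in M$, so $F$ is an assumption in $\Sigma$. If $t>\tau-l$, then Lemma 5 and U4 give $B_aF\in T_v$. By (2) and Lemma 6(c), $F$ holds at $\tau$ throughout the cluster. Thus $a$ is sincere at $\tau$, which proves (a).

In part (b), we have $F=B_\pi\kappa$. Let $U$ be the set of nodes reached from $w$ by moving within its $a$-cluster, and then within clusters of the successive members of $\pi$. Clusters do not change with time. So honesty requires just that $\kappa$ hold in $r_u$ throughout $[t,t+l]$, for every $u\in U$.

If $t\ge L$, then $B_aB_\pi\kappa\in T_v$ as above, and (2) gives $\kappa\in T_u$. Otherwise $t\le d$, so $t+l\le L-1$. In this case Lemma 5, rule H, and (2) give $\mathbf{once}\ \kappa\in T_u$. Lemma 6(a) completes the proof in both cases. ∎

**Corollary 7.** *Under the hypotheses of Theorem 4, s-validity of standard inferences and h-validity of key-distribution inferences are decidable in exponential time. They are decidable in polynomial time if the conclusion is $i\ \mathbf{sees}\ x$, or is $B_iP$ where $P$ is not a belief.*

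*Proof.* We have shown that validity is equivalent to $G\in\mathrm{Cl}(\Gamma)$. The set $\Sigma^+$ has polynomial size, so the derivable sequents over it can be computed as a least fixed point in exponential time.

For the second claim, let $Y$ be the closure of $\Gamma$ in $\Sigma^+$ under all rules except B2–B4. It is computable in polynomial time. The *core* of a formula is what remains after its leading belief operators are deleted. By B1, the core of each member of $Y$ is in $Y$.

Every derivation preserves the property of having a core in $Y$. Indeed, B1–B4 create no new cores, and each premise of any other rule is its own core. Hence a formula that is not a belief lies in $\mathrm{Cl}(\Gamma)$ iff it lies in $Y$. Finally, $B_iP\in\mathrm{Cl}(\Gamma)$ iff $P\in\mathrm{Cl}(\Gamma)$. ∎

### 3.4 Subtleties and Limits

**Nonforging agents.** HMP impose the nonforging restriction only on sending, and interpret extraction by $\mathit{gen}^+$. On that reading, R1 is unsound. Take a single good run in which exactly $i$ and $j$ have $k$, and nothing is sent. Formulas and names can always be generated, so $i$ sees $\{F^j\}_k$. It also believes $j\overset{k}{\leftrightarrow}i$, but it does not believe that $j$ said $F$. HMP's informal discussion suggests that A1 is what they intended.

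**Jurisdiction.** Our derivation of R4 ignores its first premise. Thus $B_iB_jF$ entails $B_iF$ whether or not $i$ trusts $j$. The cause is that the agents share both the measures and the set of good runs. Jurisdiction contributes only through B3, which passes from facts to beliefs. Anyone who wants the translation to express distrust will need to change it.

**Honesty.** In the idealized Needham–Schroeder protocol, the server sends a key formula $\kappa$ and the formula $\mathbf{fresh}(\kappa)$ in the same ciphertext. The recipient's premises imply that, with positive probability, the server utters both at some time $t$. Honesty then makes $\mathbf{fresh}(\kappa)$ almost surely true at $t+l$, although $\kappa$ was sent at $t$. So these premises are unsatisfiable with honest principals. They trigger neither K3 nor O4, so the construction above satisfies them with sincere principals when $l\ge4$.

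**Nested encryption.** Condition 3 cannot simply be dropped from Theorem 4. Let $i,a,b$ be distinct. Suppose that $i$ believes $a\overset{k_1}{\leftrightarrow}b$ and $a\overset{k_2}{\leftrightarrow}b$, and sees

$$\{(\{n^b\}_{k_2})^a\}_{k_1}\qquad\text{and}\qquad\{(\{n^b\}_{k_1})^a\}_{k_2}.$$

Where both key formulas hold, Lemma 2 shows that $a$ is the first sender of both outer ciphertexts. At the later of the two sending times, it has both keys and the relevant inner ciphertext. By A2, it then utters $n$. So $B_i(a\ \mathbf{said}\ n)$ follows validly. It is not derivable, because O1 attributes to $a$ only the outer ciphertexts, and O2 opens for $a$ only ciphertexts with author $a$.

Outside the standard class, validity can depend on harder case distinctions.

**Proposition 8.** *For arbitrary inferences, which may name the adversary and use keys as messages, both s-validity and h-validity are coNP-hard. This holds even when the conclusion has the form $B_i\kappa$.*

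*Proof.* It is NP-complete to decide whether a hypergraph has a two-colouring with no monochromatic edge [9]. Given a hypergraph, choose a symmetric key $k_v$ for each vertex $v$, and a public key $k$. For each edge $e$, let $m_e$ be $k^{-1}$ encrypted successively under the keys $k_v$ with $v\in e$, always with author $2$. The premises say that principal $1$ believes each of

$$\overset{k}{\mapsto}2,\qquad 2\ \mathbf{sees}\ \{1^1\}_{k_v},\qquad 0\ \mathbf{sees}\ m_e,\qquad 1\ \mathbf{sees}\ m_e,$$

for all $v$ and $e$. The conclusion is $B_1(\overset{k}{\mapsto}1)$.

If the premises are satisfiable, then all the displayed formulas hold at some point. By Lemma 2, each $k_v$ is extracted there by agent $0$ or agent $1$. Colour $v$ by such an agent. A monochromatic edge would give that agent $k^{-1}$, contradicting $\overset{k}{\mapsto}2$. So if there is no proper colouring, the inference is valid in both senses.

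Conversely, given a proper colouring, take a single good run. Agent $2$ starts with $k^{-1}$ and all the keys $k_v$. Each $j\in\{0,1\}$ starts with the keys of colour $j$, and at time $0$ sends the corresponding ciphertexts $\{1^1\}_{k_v}$ to $2$. At the same time, agent $2$ sends every $m_e$ to both. At time $1$, the premises hold and the conclusion fails. No formula is sent, so the principals are honest. ∎

## 4 Related Work

The translation and its semantics are due to HMP [6]. Their extended abstract states the soundness theorem and defers the proof to a full paper. It also announces a soundness result in which belief has probability less than one, a direction that we have not pursued. Earlier soundness theorems for variants of BAN logic include those of Abadi and Tuttle [2] and of Syverson and van Oorschot [12]. Sincerity follows the distinction in [3] between the present epoch and the past.

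The closest completeness results are those of Cohen and Dam. They prove completeness and decidability for propositional BAN-like logics [4], and completeness for a first-order logic of knowledge and cryptography with an infinitary rule [5]. Their languages have Boolean connectives, which ours lacks. They interpret knowledge by a generalized Kripke semantics that renames messages between worlds. Their theorems therefore do not concern HMP's translation, where the countermodel must be a timed system of strings that obeys the Dolev–Yao and honesty constraints.

More recently, Leuştean and Macovei [8] have proposed a dynamic epistemic logic inspired in part by [6], and verified translations of several BAN rules in it. Their completeness theorem concerns that logic and its own models. Oltean, Macovei, and Leuştean [11] embed BAN rules in a mechanized hybrid modal logic. Neither paper characterizes the inferences validated by HMP's translation.

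Several of our tools are familiar. Rule B2 is the usual sequent rule for S4, and the tree is a form of canonical model. Lemma 2 is an origination argument of the kind used for strand spaces [13]. Exchanging unreadable ciphertexts for junk adapts the hiding of [1, 2] and the renamings of [4]. Kindred and Wing [7] and Monniaux [10] decide *derivability* in logics of authentication by saturation. Completeness is what lets Corollary 7 use saturation to decide *validity*.

## 5 Conclusion

For standard inferences with sincere principals and a sufficiently long freshness window, $\mathrm{BAN}^+$ describes HMP's translation exactly. Every underivable goal fails in a finite system. With rule H, the same is true of key-distribution inferences with honest principals.

Two problems remain. One is to axiomatize the whole language, where the examples of Section 3.4 call for reasoning about who acquired a key and when. The other is to prove completeness for a translation in which each agent has its own good runs, as in [2], so that jurisdiction can play the role it has in BAN logic.
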